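# STRUCTURAL INTERVENTIONS IN ONLINE OPINION DYNAMICS WITHOUT KNOWING THE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online methods for reducing Friedkin-Johnsen polarization and disagreement no longer need private opinions, but they still need the weighted influence network. We show that the network can be dispensed with too. Suppose an intervention adds at most $k$ of $m$ candidate links of bounded weight, and may also be applied at reduced weights. For every network and all bounded opinions, $\tilde O(\mathrm{poly}(k)\,m^2/\epsilon^2)$ noisy readings of the scalar index then determine the effect of every intervention to within $\epsilon$. Regret against the exact optimum is $\tilde O(\mathrm{poly}(k)(mT)^{2/3})$. No homophily, excitation or identifiability condition is needed. The first rate is optimal in $m$ and $\epsilon$, and the second is optimal in $m$ and $T$ when antagonistic ties are allowed. Regret improves to order $\sqrt T$ when every pair of agents is a candidate. Both reduced weights and online adaptivity are essential: without either one, order $(m/k)^k$ evaluations are necessary.

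## 1 INTRODUCTION

A platform that wants to reduce division can recommend links between its users. The Friedkin-Johnsen (FJ) model (Friedkin & Johnsen, 1990) predicts the effect from two inputs, the innate opinions and the weighted influence network. Early work assumes both are known (Musco et al., 2018; Zhu et al., 2021). Cinus et al. (2025; 2026) progressively remove the first input, until the learner sees only a noisy aggregate index. Anonymous (2026) observes that this index is linear in features computed from the network, and asks when offline work can replace online search.

All of these guarantees depend on the second input. Yet a platform observes who is connected to whom, not how strongly people influence one another or what ties they have elsewhere. With incorrect features, the bound of Anonymous (2026, Theorem 6) acquires a term linear in the horizon. The search in their Proposition 7 needs no features but tries every intervention, and there are $\binom mk$ ways to choose $k$ of $m$ links.

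Two obstacles stand in the way of learning the missing information. First, the index is a rational function of the unknown weights whose degree grows with $k$. Second, experiments on a few links do not predict larger ones. A link between two agents who currently agree has no effect alone, but it can matter once other links have moved its endpoints.

We overcome both obstacles through the geometry of the equilibrium. For each link, consider the largest flow of influence that any weakening of an intervention can send through it. We prove that every coupling between two links can be measured with a sensitivity proportional to the product of these flows, up to a polynomial factor. The same product bounds how much the coupling can affect the index. Couplings that are hard to measure are therefore also unimportant.

- For every pool closed under weakening, $O(m^2k^4\log(k/\epsilon))$ approximate evaluations reveal the effect of all interventions. The bound does not depend on the number of agents or of interventions (Theorem 1).
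- The resulting sample complexity $m^2/\epsilon^2$ is optimal. So is the regret $(mT)^{2/3}$ over networks that may contain antagonistic ties (Theorem 2).
- When all pairs of agents are candidates, regret is $\tilde O(\mathrm{poly}(k)|V|^{3/2}\sqrt T)$ (Theorem 3).
- Without weakening, $K=(m/k)^k$ interventions can be as hard as $K$ unrelated arms. With weakening, a design fixed offline still needs $\Omega(K)$ evaluations, even if it knows the prior (Theorem 4).

These results count evaluations. We make no claim about running time.

## 2 Related work

**Friedkin-Johnsen optimization.** The closest papers are Cinus et al. (2026) and Anonymous (2026), whose feedback model we keep. Both assume the network is known. Wai et al. (2016) recover networks from individual steady state opinions, and Paul et al. (2026) learn susceptibilities from observed opinions on a known network. Bennett et al. (2025) infer graphs from effective resistance queries. Our learner sees one scalar and has no control over the opinions that generate it.

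**Combinatorial bandits.** Adversarial rewards with a nonpolynomial link function force regret of order $\sqrt{m^kT}$ (Chen et al., 2021). Even for submodular objectives, near exact optimization takes superpolynomially many evaluations (Nemhauser & Wolsey, 1978). Our objective has the form of a subset selection score, for which greedy methods give approximation guarantees (Das & Kempe, 2011). Convex bandit methods (Lattimore, 2024) apply to convex pools, but a limit on the number of links is not convex. Gleich et al. (2026) and Wang et al. (2026) study unknown interference networks when treatments are assigned to nodes.

**Borrowed techniques.** We use barycentric spanners (Awerbuch & Kleinberg, 2008) and the product form of stability in real phase retrieval (Eldar & Mendelson, 2014). Signs are tracked through cycle spaces, as in Harary (1953) and Urschel et al. (2017). The count of informative experiments is in the spirit of Russo & Van Roy (2013). Theorem 3 estimates and then linearizes, following Jun et al. (2019) and Cinus et al. (2026). The lower bounds adapt costly exploration from partial monitoring (Bartók et al., 2014) and the combination locks of reinforcement learning. See Zhuo et al. (2026) for related exponential bounds under aggregate feedback.

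## 3 Problem formulation and structure

### 3.1 The Friedkin-Johnsen model

A set $V$ of agents has innate opinions $s\in[-1,1]^V$ and symmetric tie weights $A_{ij}$. The Laplacian is $L=\mathrm{diag}(\sum_j|A_{ij}|)-A\succeq0$. The standard model has $A\ge0$, and negative entries represent antagonistic ties (Altafini, 2013). Our upper bounds cover both cases. With $M=(I+L)^{-1}$, the equilibrium is $z=Ms$ and the polarization-disagreement index is $s^\top Ms$. **Neither $L$ nor $s$ is known to the learner.**

### 3.2 Interventions and online deployment

**Candidate interventions.** There are $m$ candidate links, whose incidence vectors $b_e$ form the columns of $B$. An *arm* is a weight vector $w\in[0,\beta]^m$ with at most $k$ nonzero entries. Its index and its *gain* are

$$\mu(w)=s^\top\big(I+L+B\,\mathrm{diag}(w)B^\top\big)^{-1}s,\qquad F(w)=\mu(0)-\mu(w).$$

The pool $\mathcal A$ is a known compact set of arms. It is *closed under weakening* if $0\le w'\le w\in\mathcal A$ implies $w'\in\mathcal A$. The *budget pool* of all arms has this property. So does any pool defined by cost limits, per user limits or forbidden combinations of links.

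**Protocol.** In round $t$ the learner plays $w_t\in\mathcal A$ and observes $\mu(w_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. An arm is $\epsilon$-optimal if its index is within $\epsilon$ of $\min_{\mathcal A}\mu$. Regret is $\mathrm{Regret}_T=\sum_{t\le T}(\mu(w_t)-\min_{\mathcal A}\mu)$.

**Polynomial factors.** Put $\kappa=2+4k\beta$. We write $a\lesssim b$ if $a\le(k\kappa)^c\,b$ for an absolute constant $c$.

### 3.3 Structural properties of the objective

Let $g=B^\top z$ and $R=B^\top MB$, and collect them in a matrix indexed by $\{0,\dots,m\}$:

$$\Theta=\begin{pmatrix}0&-g^\top\\-g&R\end{pmatrix}.$$

For a set $S$ of at most $k$ links, write $S_0=S\cup\{0\}$. A *model* on $S$ is a symmetric matrix indexed by $S_0$,

$$Y=\begin{pmatrix}0&-h^\top\\-h&H\end{pmatrix},\qquad \tfrac12I\preceq H\preceq\kappa I .$$

For a *setting* $d\in[0,\infty]^S$, let $G(d)=(H+\mathrm{diag}(d))^{-1}$, with zero rows and columns where $d_e=\infty$. Such links are *off*. Define the *flow*, the gain, and the *reach* of link $e$ by

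$$x(d)=G(d)h,\qquad F(d)=h^\top G(d)h,\qquad \phi_e=\max_d|x_e(d)|.$$

We put $\mathbf x=(1,x)$ and $\phi_0=1$. The next statement rescales Proposition 1 of Anonymous (2026).

**Proposition 1 (Reduction).** All entries of $\Theta$ lie in $[-2,2]$. For an arm $\bar w$ with support $S$, put $\bar w_0=1$ and

$$Y_{ef}=\sqrt{\bar w_e\bar w_f}\,\Theta_{ef}+\mathbf 1[e=f\in S].\tag{1}$$

Then $Y$ is a model with $I\preceq H\preceq\frac\kappa2I$ and $\|h\|_2^2\le\kappa$. The weakened arm $w_e=\bar w_e/(1+d_e)$ has gain $F(d)$.

For signs $\xi_e=\pm1$ with $\xi_0=1$, the model $Y^\xi=(\xi_e\xi_fY_{ef})$ has the same gains and reaches as $Y$. So $Y$ can be learned at best up to signs.

Perturbing $Y$ by $\Delta$ changes the gain by $-\mathbf x^\top\Delta\mathbf x$ to first order. Entry $(e,f)$ thus contributes at most $\phi_e\phi_f|\Delta_{ef}|$. Our main structural result is a converse.

**Proposition 2 (Every relevant perturbation is visible).** Every model with positive reaches has a *probe set* $\mathcal D$ of at most $(k+1)^2$ settings such that, for all symmetric $\Delta$,

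$$\max_{e,f\in S_0}\phi_e\phi_f|\Delta_{ef}|\ \lesssim\ \max_{d\in\mathcal D}\big|\mathbf x(d)^\top\Delta\,\mathbf x(d)\big| .$$

The reaches may differ by arbitrarily large factors, and may be attained at different settings. The constant is affected by neither.

## 4 Regret and the boundary of learnability

### 4.1 Learning without the network

**Theorem 1 (Uniform learning).** Let $\mathcal A$ be closed under weakening and let $0<\epsilon\le\frac12$. There is a deterministic adaptive algorithm that queries $\mu$ at

$$O\big(m^2k^4\log(k\kappa/\epsilon)\big)$$

arms of $\mathcal A$ and has the following property for every $L$ and $s$. If each answer is accurate to $\epsilon/(k\kappa)^c$, where $c$ is an absolute constant, it returns $\hat F$ with $\max_{\mathcal A}|\hat F-F|\le\epsilon$.

The errors may be adversarial, so the theorem also tolerates an incompletely converged equilibrium. The tolerance does not depend on $m$ or $|V|$.

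**Corollary 1 (Search and regret).** On such a pool, an $\epsilon$-optimal arm can be found with probability $1-\gamma$ in $\lesssim m^2(1+\sigma^2/\epsilon^2)\log^2\frac{2m}{\epsilon\gamma}$ rounds. There is a policy with

$$\mathbb E[\mathrm{Regret}_T]\lesssim\big((\sigma mT)^{2/3}+m^2\big)\log^2(2mT).$$

**Theorem 2 (Matching lower bounds).**

(i) Let $k=2$, $\beta=1$, $m\ge4$ and $\epsilon\le1/16$. There is a budget pool on which finding an $\epsilon$-optimal arm with probability $2/3$ takes $\Omega(\sigma^2m^2/\epsilon^2)$ rounds, even with nonnegative ties.

(ii) Let $\ell\ge1$, $q\ge2$, $k=2^{\ell+1}(\ell+1)$, $m=kq$ and $\beta=1$. There is a pool closed under weakening such that, whenever $q^2\le T/\sigma^2\le q^{3\ell+2}$, every policy has expected regret at least $c_\ell(\sigma mT)^{2/3}$ on some signed network. Here $c_\ell>0$ depends only on $\ell$.

Since $\ell$ is arbitrary, part (ii) excludes every bound $f(k)\,\mathrm{poly}(m)\,T^{2/3-\alpha}$ with $\alpha>0$ for the class that Corollary 1 covers.

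### 4.2 Square root regret on the unrestricted pool

**Theorem 3 (All pairs).** Let all pairs of $V$ be candidates, let $2\le k\le m$ and $\beta\ge1$, and let $\mathcal A$ be the budget pool. There is a policy that, for every $L$ and $s$, has

$$\mathbb E[\mathrm{Regret}_T]\lesssim(1+\sigma^2)\,|V|^{3/2}\sqrt T\ \mathrm{polylog}(|V|T).$$

### 4.3 Weakening and online search are both necessary

**Theorem 4 (The boundary).** Let $q\ge4$, $m=kq$, $K=q^k$ and $0<2\epsilon\le47^{-k}$. There are a pool $\mathcal P$ of $K$ unit weight arms and a family of networks with nonnegative ties on $O(km)$ agents for which the following hold, even if the opinions are disclosed.

(i) On $\mathcal P$, finding an $\epsilon$-optimal arm with probability $2/3$ takes more than $\sigma^2K/(16\epsilon^2)$ rounds. For $T\ge47^{2k}\sigma^2K$, the minimax regret is at least $\frac\sigma4\sqrt{KT}$.

(ii) On the closure of $\mathcal P$ under weakening, any method that fixes at most $K/4$ queries in advance finds an $\epsilon$-optimal arm with probability at most $1/2$. This holds without noise, under the uniform prior on the family.

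For fixed $k$, part (i) gives linear regret up to a horizon of order $m^k$. Theorem 1 solves the pool of part (ii) with $m^2\,\mathrm{poly}(k,\log(1/\epsilon))$ adaptive queries. So online search is exponentially more efficient than any design computed offline.

## 5 Method

Throughout this section gains are measured to accuracy $\eta^2$, where $0<\eta\le1$.

### 5.1 Learning all weakenings of one arm

Fix $\bar w\in\mathcal A$ with support $S$. The *local learner* keeps a set $C\subseteq S$, initially empty, and a model $\hat Y$ on $C$. Links outside $C$ are off unless stated otherwise. Hats denote quantities computed from $\hat Y$. Let $[p]=\max_{f\in C_0}\hat\phi_f|p_f|$, and let $\Lambda$ be a sufficiently large fixed power of $k\kappa$. The learner repeats three steps.

1. **Screen.** Take a probe set $\mathcal D$ of $\hat Y$. For each $e\in S\setminus C$ and $d\in\mathcal D$, measure the increase in gain when $d_e$ moves from $\infty$ to $t\in\{0,1\}$. Choose $\hat v(d)\ge0$ and $\hat c(d)\in[\frac12,\kappa]$ so that $\hat v^2/(\hat c+t)$ matches both increases to within $2\eta^2$. Let $\hat a^e\in\mathbb R^{C_0}$ minimize $\max_{d\in\mathcal D}\big||a^\top\hat{\mathbf x}(d)|-\hat v(d)\big|$ over $a$.

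2. **Select.** Stop if $[\hat a^e]\le\Lambda^2\eta$ for all $e\in S\setminus C$. Otherwise take the $e$ with the largest $[\hat a^e]$, and let $d^*$ maximize its $\hat v$. Extend $\hat Y$ by the row and column $\hat a=\hat a^e$ and the diagonal entry $\hat c(d^*)+\hat a_C^\top\hat G(d^*)\hat a_C$. Add $e$ to $C$.

3. **Refine.** Measure gains $F_{\rm obs}$ on a probe set of the extended model. Add to $\hat Y$ a symmetric $\Delta$ with $\Delta_{00}=0$ that minimizes $\max_d|F_{\rm obs}(d)-\hat F(d)+\hat{\mathbf x}(d)^\top\Delta\hat{\mathbf x}(d)|$ over that set.

On stopping, pad $\hat Y$ with zeros. Output it with scales $\psi_e=\hat\phi_e$ on $C_0$ and $\psi_e=\eta$ on $S\setminus C$.

**Proposition 3 (Local recovery).** The local learner makes $O(k^4)$ queries. Its scales satisfy $\eta\le\psi_e\lesssim1$ and $\phi_e\lesssim\psi_e$. For $E=(k\kappa)^{c}\eta^2$, with $c\ge0$ an absolute constant, there are signs $\xi$ such that

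$$\psi_e\psi_f\,|\hat Y_{ef}-Y^\xi_{ef}|\le E\qquad\text{for all }e,f\in S_0.\tag{2}$$

The order of insertion keeps later links from amplifying earlier errors too much. Refinement then resets the error, so polynomial losses do not compound over the $k$ insertions.

### 5.2 Learning the whole pool

Call a symmetric matrix $\Theta'$ *admissible* if $\Theta'_{00}=0$, its entries lie in $[-2,2]$, and its link block is positive semidefinite. It predicts a model and a gain for every arm through (1). Call it *consistent* if it satisfies (2) for every previous call, with signs that may differ between calls.

The *global learner* looks for an arm on which two consistent admissible matrices predict gains more than $\epsilon$ apart, and calls the local learner on that arm. When no such arm remains, it returns the gain function of any consistent admissible matrix.

## 6 Conclusion

A learner that can apply interventions at reduced strength and adapt to the results needs neither the opinions nor the network. Polynomially many aggregate readings reveal the effect of exponentially many interventions. Removing either ability restores the exponential cost.

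## A NOTATION AND BACKGROUND FACTS

For a model on $S$, let $r(x)=h-Hx$ and let $\mathcal X$ be the set of all flows $x(d)$. For $Z\subseteq S$, write $G^Z$ and $x^Z$ for the values at the setting that is $0$ on $Z$ and $\infty$ elsewhere. Restrictions of vectors are padded with zeros when needed, and $\mathbf 1_e$ is a coordinate vector. Always $\|G(d)\|_2\le2$.

**Lemma 1 (Identities).**

(i) $\mathcal X=\{x:\ x_e\,r_e(x)\ge0\text{ for all }e\}$. In particular, $\mathcal X$ is compact.

(ii) Let $d_e=\infty$, $v=r_e(x(d))$ and $c=H_{ee}-(HG(d)H)_{ee}\in[\frac12,\kappa]$. Changing $d_e$ to $t$ gives $x_e=v/(c+t)$ and raises the gain by $v^2/(c+t)$. Each entry of $G$ and of $x$ attains its largest absolute value at a setting in $\{0,\infty\}^S$. Also $|r_e|\le\kappa\phi_e$ on $\mathcal X$.

(iii) Let $d'$ be obtained from $d$ by turning off the links in $U$. Then $x(d)-x(d')=G(d)\,r(x(d'))_U$. Outside $U$, this difference also equals $-G(d')H\,x(d)_U$.

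(iv) Let $Y'=Y+\Delta$ be another model, and put $x=x(d)$ and $u=(\Delta\mathbf x)_S$. Then

$$x'(d)-x=-G'(d)u,\qquad F'(d)-F(d)=-\mathbf x^\top\Delta\mathbf x+u^\top G'(d)u .$$

*Proof.* The flow $x(d)$ is characterized by $r_e=d_ex_e$ where $d_e<\infty$ and $x_e=0$ elsewhere. This gives (i), taking $d_e=r_e/x_e$ on the support of $x$ for the converse. Subtracting these equations for two settings gives (iii), and doing so for two models gives the first formula of (iv). The second follows by completing the square in $F'(d)=\max_y\{2h'^\top y-y^\top(H'+\mathrm{diag}(d))y\}$.

For (ii), $c$ is a Schur complement, so it lies between $\frac12$ and $H_{ee}$. Block inversion shows that the change adds $yy^\top/(c+t)$ to $G$, where $y=\mathbf 1_e-G(d)H\mathbf 1_e$ and $y^\top h=v$. All entries are therefore monotone in $t$. Finally, $|r_e|\le|v|\le c\phi_e$ for every $t$. ∎

**Lemma 2 (Testing).** Let $\mu^0,\dots,\mu^N$ be mean functions with $N\ge4$, and let $\mathcal A_1,\dots,\mathcal A_N$ be disjoint sets of arms. Suppose a policy satisfies

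$$\frac1N\sum_{j=1}^N\mathbb E_0\sum_{t\le T}\big(\mu^j(w_t)-\mu^0(w_t)\big)^2\le\frac{\sigma^2}4 .$$

Draw $j$ uniformly and run the policy on $\mu^j$. Its final recommendation lies in $\mathcal A_j$ with probability at most $\frac12$. Its expected fraction of rounds in $\mathcal A_j$ is also at most $\frac12$.

*Proof.* By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ is at most $\frac18$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac14$. Under $\mathbb P_0$ both quantities average at most $1/N$. ∎

## B FULL PROOFS AND TECHNICAL DERIVATIONS

### B.1 The geometry of flows

**Proof of Proposition 1.** Reading $(I+L)z=s$ at a coordinate that maximizes $|z_i|$ gives $\|z\|_\infty\le1$, so $|g_e|\le2$. Since $0\prec M\preceq I$ and $\|b_e\|_2^2=2$, we have $R\succeq0$ and $|R_{ef}|\le2$. Hence $I\preceq H\preceq(1+2k\beta)I$ and $\|h\|_2^2\le4k\beta$. The Woodbury identity gives $F(w)=g^\top(\mathrm{diag}(w)^{-1}+R)^{-1}g$ on the support of $w$. Rescaling coordinate $e$ by $\sqrt{\bar w_e}$ turns this into $F(d)$. ∎

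The set $\mathcal X$ need not be convex. We first show that it contains large flat pieces. For positive weights $\omega$, let $\|y\|_\omega=\max_e|y_e|/\omega_e$.

**Lemma 3 (Flat pieces).** Suppose $H$ and all $G(d)$ have operator norm at most $\Gamma\ge1$ in $\|\cdot\|_\omega$, and put $\rho=1/(16k\Gamma^6)$. Let $x^1\in\mathcal X$ and $Z\subseteq S$. There are a set $W\supseteq\{e:|x^1_e|\ge\omega_e\}$ and a point $x^\circ$ of the affine space

$$\mathcal L=\{x:\ \mathrm{supp}\,x\subseteq W\cup Z,\ \ r_e(x)=0\text{ for }e\in Z\setminus W\}$$

with the following property. Every $x\in\mathcal L$ with $\|x-x^\circ\|_\omega\le\rho$ lies in $\mathcal X$ and has $|x_e|\ge\rho\,\omega_e$ on $W$.

*Proof.* Put $c_1=1/(2k\Gamma^2)$, $c_2=c_1/(2\Gamma^2)$ and $\lambda=c_2/(2\Gamma)$, so that $\rho=\lambda/(2\Gamma)$.

*Pruning.* Start from a setting with flow $x^1$. While some link that is on has $|x_e|<c_1\omega_e$, turn it off. By Lemma 1(iii), each removal moves the other coordinates by at most $\Gamma^2c_1$ in $\|\cdot\|_\omega$. The total movement is at most $\frac12$, so the surviving set $U$ contains every $e$ with $|x^1_e|\ge\omega_e$. Call the final setting $d$. On $U$ we have $|x_e(d)|\ge c_1\omega_e$.

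*Capping.* Let $x^2$ maximize

$$2h^\top x-x^\top Hx-\sum_{e\in U}d_ex_e^2$$

over vectors supported on $U\cup Z$ with $|x_e|\le c_2\omega_e$ on $Z\setminus U$. Let $W$ consist of $U$ and the coordinates that meet their cap.

On $U$ we have $x^2=x(d)-G(d)Hx^2_{Z\setminus U}$, and the last term has norm at most $\Gamma^2c_2=c_1/2$. Thus $|x^2_e|\ge c_2\omega_e$ on all of $W$. The optimality conditions give $x^2_e\,r_e(x^2)\ge0$ on $W$ and $r_e(x^2)=0$ on $Z\setminus W$.

*Creating slack.* Let $u_e=\mathrm{sgn}(x^2_e)\,\omega_e$ on $W$ and $u_e=0$ elsewhere. Put $x^\circ=x^2-\lambda G^{W\cup Z}u$. Then $r(x^\circ)=r(x^2)+\lambda u$ on $W\cup Z$, so $x^\circ\in\mathcal L$. For $e\in W$, both $x^\circ_e$ and $r_e(x^\circ)$ have the sign of $x^2_e$, with

$$|x^\circ_e|\ge c_2\omega_e/2,\qquad |r_e(x^\circ)|\ge\lambda\omega_e .$$

A move of norm at most $\rho$ changes these by at most $c_2\omega_e/4$ and $\lambda\omega_e/2$ respectively. So $x_er_e\ge0$ and $|x_e|\ge\rho\omega_e$ persist on $W$. Outside $W$, every point of $\mathcal L$ has $x_er_e=0$. Lemma 1(i) completes the proof. ∎

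Applying this lemma with constant weights shows that it may also be applied with the reaches as weights.

**Lemma 4 (Reach balances the model).** If all reaches are positive, then $H$ and all $G(d)$ have operator norm $\lesssim1$ in $\|\cdot\|_\phi$.

*Proof.* Fix $f$ and a flow $x^1$ with $|x^1_f|=\phi_f$. Apply Lemma 3 with all weights equal to $\phi_f$ and with $\Gamma=k\kappa$. Then $f\in W$ and $\rho\gtrsim1$.

For any $Z$, the vector $y=\frac12G^Z\mathbf 1_f$ is supported on $Z$, has $\|y\|_\infty\le1$, and satisfies $(Hy)_e=0$ on $Z\setminus\{f\}$. Hence $x^\circ\pm\rho\phi_fy\in\mathcal X$, which gives $\phi_e\ge\frac12\rho\phi_f|G^Z_{ef}|$. By Lemma 1(ii), the same bound holds for every $G(d)$.

With $Z=\emptyset$ we get $x^\circ\pm\rho\phi_f\mathbf 1_f\in\mathcal X$. Therefore $\rho\phi_f|H_{ef}|\le\max_{\mathcal X}|r_e|\le\kappa\phi_e$. Summing both bounds over $f$ proves the lemma. ∎

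**Proof of Proposition 2.** By Lemma 4, Lemma 3 applies with $\omega$ any positive multiple of $\phi$, and with a single $\rho\gtrsim1$. Fix $e,f\in S$, possibly equal.

*Two links can carry large flows at once.* Choose $x^1\in\mathcal X$ with $|x^1_f|=\phi_f$, and $Z$ with $|x^Z_e|=\phi_e$. Apply Lemma 3 with $\omega=\phi$. We have $x^Z\in\mathcal L$ and $\|x^Z-x^\circ\|_\phi\le2$. So both $x^\circ$ and

$$x'=(1-\tfrac\rho2)x^\circ+\tfrac\rho2x^Z$$

lie in $\mathcal X$ and have $|x_f|\ge\rho\phi_f$. At least one of them has $|x_e|\ge\rho\phi_e/4$.

*They can then be varied independently.* Apply Lemma 3 to that point, with $\omega=\rho\phi/4$ and $Z=\emptyset$. This yields a point $x$ such that $x+a\mathbf 1_e+b\mathbf 1_f\in\mathcal X$ whenever $|a|\le\rho^2\phi_e/8$ and $|b|\le\rho^2\phi_f/8$.

*Reading off coefficients.* Let $Q(x)=\mathbf x^\top\Delta\mathbf x$ and $\bar Q=\max_{\mathcal X}|Q|$. Take $a,b$ as large as allowed. Then

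$$Q(x+a\mathbf 1_e+b\mathbf 1_f)-Q(x+a\mathbf 1_e)-Q(x+b\mathbf 1_f)+Q(x)=2ab\,\Delta_{ef},$$

so $\phi_e\phi_f|\Delta_{ef}|\lesssim\bar Q$ for all $e,f\in S$. Next,

$$Q(x+b\mathbf 1_f)-Q(x-b\mathbf 1_f)=4b\Big(\Delta_{0f}+\sum_{j\in S}\Delta_{jf}x_j\Big).$$

Since $|x_j|\le\phi_j$, this gives $\phi_f|\Delta_{0f}|\lesssim\bar Q$. Also $|\Delta_{00}|=|Q(0)|\le\bar Q$.

Finally, choose from the compact set $\{\mathbf x\mathbf x^\top:x\in\mathcal X\}$ a basis of its span with maximum volume. By Cramer's rule, every member of the set is a combination of this basis with coefficients in $[-1,1]$. The corresponding settings $\mathcal D$ satisfy $\bar Q\le(k+1)^2\max_{d\in\mathcal D}|Q(x(d))|$ for every $\Delta$. ∎

### B.2 The local learner

**Proof of Proposition 3.** Let $\phi^C$ be the reach of the true model restricted to $C$, extended by zero. It increases with $C$, and $\phi^S=\phi$. Sign changes do not affect observations, so we may change the sign of a true coordinate outside $C$ at any time. Until the last paragraph, constants in $\lesssim$ depend neither on $\Lambda$ nor on the iteration. Put

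$$\mathrm{err}=\max_{e\in C,\ f\in C_0}\phi^C_f\,|\hat Y_{ef}-Y_{ef}| .$$

We maintain three invariants, all trivial for $C=\emptyset$.

- **(I1)** $\phi^C_f\ge\Lambda\eta$ for $f\in C$.
- **(I2)** $\phi^C_f\gtrsim\phi_j$ for $f\in C$ and $j\in\{f\}\cup(S\setminus C)$.
- **(I3)** $\mathrm{err}\le\eta$, and $\phi^C_e\phi^C_f|\hat Y_{ef}-Y_{ef}|\lesssim\eta^2$ for $e,f\in C_0$.

Suppose that (I1) holds and $\mathrm{err}\lesssim\eta$. Then the entries of $\hat H-H$ on $C$ are $\lesssim1/\Lambda$, so $\hat Y$ is a model for large $\Lambda$. Lemma 1(iv) then gives

$$\|\hat x(d)-x(d)\|_2\lesssim\eta\ \text{ for all settings on }C,\qquad\tfrac12\phi^C\le\hat\phi\le2\phi^C .\tag{3}$$

*Screening.* Fix $e\in S\setminus C$ and let $a=a^e=(Y_{ef})_{f\in C_0}$. At a probe $d$, Lemma 1(ii) applies with $v=-a^\top\mathbf x(d)$ and $c=H_{ee}-a_C^\top G(d)a_C$.

The increases $y_t=v^2/(c+t)$ satisfy $c(y_0-y_1)=y_1$. The fitted increases satisfy the same identity with $\hat c$, and differ from the true ones by at most $4\eta^2$. Subtracting the two identities gives $|\hat c-c|(y_0-y_1)\lesssim\eta^2$. Since $y_0-y_1=v^2/(c(c+1))$ and $v^2=cy_0$, we obtain

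$$v^2|\hat c-c|\lesssim\eta^2,\qquad|\hat v^2-v^2|\lesssim\eta^2,\qquad\big|\hat v-|v|\big|\lesssim\eta .\tag{4}$$

By (3) and (4), the true row $a$ has fitting error $\lesssim\eta$, and hence so does $\hat a$. Put $p=\hat a-a$ and $p'=\hat a+a$. At every probe,

$$\min\{|p^\top\hat{\mathbf x}|,|p'^\top\hat{\mathbf x}|\}=\big||\hat a^\top\hat{\mathbf x}|-|a^\top\hat{\mathbf x}|\big|\lesssim\eta .$$

Thus $|(p^\top\hat{\mathbf x})(p'^\top\hat{\mathbf x})|\lesssim\eta\max\{[p],[p']\}$. Apply Proposition 2 to $\Delta=(pp'^\top+p'p^\top)/2$. The matrix $(\hat\phi_i\hat\phi_j\Delta_{ij})$ has Frobenius norm at least $[p][p']/\sqrt2$, so $[p][p']\lesssim\eta\max\{[p],[p']\}$. After changing the sign of coordinate $e$ if necessary,

$$[\hat a^e-a^e]\lesssim\eta .\tag{5}$$

Let $\nu=\max_{e\in S\setminus C}[a^e]$, with $\nu=0$ if $C=S$. At every setting on $C$, each link outside $C$ has $|r_e|\lesssim\nu$. Lemma 1(iii) with $U=S\setminus C$ therefore gives

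$$\phi_j-\phi^C_j\lesssim\nu\qquad\text{for all }j\in S.\tag{6}$$

*Selection.* Suppose $e$ is selected, and let $C'=C\cup\{e\}$. For large $\Lambda$, (5) gives $\nu\ge\Lambda^2\eta/2$ and $[a^e]\ge\nu/4$. Proposition 2 with $\Delta=aa^\top$ supplies a probe where $|a^\top\hat{\mathbf x}|\gtrsim\nu$. By (3) and (4), it follows that $|v(d^*)|\gtrsim\nu$. Lemma 1(ii) and (6) now yield

$$\phi^{C'}_e\gtrsim|v(d^*)|\gtrsim\nu\gtrsim\phi_j\qquad\text{for all }j\in S\setminus C.\tag{7}$$

This proves (I1) and (I2) for the new link, without using the constant in (I2). For older links both persist with unchanged constants, because $\phi^C$ only grows.

We claim that the extended estimate has $\mathrm{err}\lesssim\eta$ on $C'$. For a column $f\in C_0$, (I2) gives $\phi^{C'}_f\lesssim\phi^C_f$, so (I3) and (5) suffice.

For column $e$, (I2) gives $\phi^C_f\gtrsim\phi_e$ for every $f\in C$. Hence all entries of $\hat a_C-a_C$ and of $(\hat H-H)_{C\times C}$ are $\lesssim\eta/\phi_e$, where $\eta/\phi_e\le1$. This handles the off diagonal entries. The resolvent identity gives $\|\hat G(d^*)-G(d^*)\|_2\lesssim\eta/\phi_e$, and (4) and (7) give $|\hat c(d^*)-c(d^*)|\lesssim(\eta/\phi_e)^2$. Since $H_{ee}=c(d^*)+a_C^\top G(d^*)a_C$, the new diagonal entry also has error $\lesssim\eta/\phi_e$. The claim follows, and so (3) holds on $C'$.

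*Refinement.* Apply Lemma 1(iv), expanding around $\hat Y$. The vector $u=((Y-\hat Y)\hat{\mathbf x})_{C'}$ has norm $\lesssim\eta$. So the true correction $Y-\hat Y$ has fitting error $\lesssim\eta^2$, and hence so does the chosen $\Delta$. The quadratic form of their difference is then $\lesssim\eta^2$ on the probe set. By Proposition 2, the updated estimate satisfies

$$\phi^{C'}_i\phi^{C'}_j|\hat Y_{ij}-Y_{ij}|\lesssim\eta^2\qquad(i,j\in C'_0).$$

Dividing by $\phi_i^{C'}\ge\Lambda\eta$ for $i\in C'$ gives $\mathrm{err}\lesssim\eta/\Lambda$. Hence $\mathrm{err}\le\eta$ for large $\Lambda$, which restores (I3). Only the constant free first part of the old (I3) was used, so no constant grows along the induction.

*Termination.* Now fix $\Lambda$ and absorb it into $\lesssim$. At the stop, $\nu\lesssim\eta$, so (6) gives $\phi_e\lesssim\psi_e$. The bounds $\eta\le\psi_e\lesssim1$ follow from (I1), (3) and Proposition 1. Inequality (2) follows from (I3) when both indices lie in $C_0$, from $\nu\lesssim\eta$ when exactly one does, and from $|H_{ef}|\le\kappa$ when neither does. There are at most $k+1$ iterations, each with $O(k^3)$ queries. ∎

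### B.3 The global learner

**Proof of Theorem 1.** Each gain is measured by two queries to $\mu$, and all queried arms lie in $\mathcal A$ by closure under weakening. By Proposition 3, the true $\Theta$ always remains consistent.

For call $i$, made at an arm $\bar w$ with support $S$, put $\pi^i_{ef}=\psi_e\psi_f\sqrt{\bar w_e\bar w_f}$ on $S_0\times S_0$, and zero elsewhere. If $\Theta'$ is consistent with this call, there are signs $\xi^i$ such that

$$\pi^i_{ef}\,|\Theta_{ef}-\xi^i_e\xi^i_f\Theta'_{ef}|\le2E\qquad\text{for all }e,f.\tag{8}$$

Let $\mathcal G_i$ be the graph on $\{0,\dots,m\}$ whose edges are the pairs $e\ne f$ with $\pi^i_{ef}|\Theta_{ef}|>2E$. Let $\mathcal Z_i$ be its cycle space over $\mathbb F_2$. Say that call $j$ *makes progress* if

- (a) $\pi^j_{ef}>\max\{E,\ 2\max_{i<j}\pi^i_{ef}\}$ for some $e,f$, or
- (b) $\mathcal Z_j\not\subseteq\sum_{i<j}\mathcal Z_i$.

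Since $E\ge\eta^2$ and $\pi^j_{ef}\lesssim1$, case (a) occurs $O(m^2\log(k\kappa/\eta))$ times. Case (b) raises a dimension, so it occurs at most $\binom{m+1}2$ times. It remains to show that every call makes progress.

Suppose call $j$ does not, and let $\Theta'$ be admissible and consistent with all earlier calls. Because (a) fails, (8) and the entry bound give

$$\pi^j_{ef}\,\big||\Theta_{ef}|-|\Theta'_{ef}|\big|\le4E\qquad\text{for all }e,f.\tag{9}$$

Call a pair *negative* if $\Theta_{ef}\Theta'_{ef}<0$. By (8), an edge of an earlier $\mathcal G_i$ is negative exactly when $\xi^i_e\xi^i_f=-1$. So every member of $\mathcal Z_i$ has an even number of negative edges. This parity is linear over $\mathbb F_2$. Because (b) fails, every cycle of $\mathcal G_j$ has an even number of negative edges too. Propagating signs along a spanning forest gives $\xi$, with $\xi_0=1$, such that an edge of $\mathcal G_j$ is negative exactly when $\xi_e\xi_f=-1$.

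On the edges of $\mathcal G_j$, and on the nonnegative diagonal, (9) now bounds $\pi^j_{ef}|\Theta_{ef}-\xi_e\xi_f\Theta'_{ef}|$ by $4E$. For any other pair, $\pi^j_{ef}|\Theta_{ef}|\le2E$, and then $\pi^j_{ef}|\Theta'_{ef}|\le6E$ by (9). So, after the sign change $\xi$, the models of $\Theta'$ and $\Theta$ at the arm $\bar w$ of call $j$ differ by a matrix $\Delta$ with

$$\psi_e\psi_f|\Delta_{ef}|\le8E .$$

The true flow satisfies $|x_e|\lesssim\psi_e$, and $\psi_e\ge\eta$. Lemma 1(iv) therefore gives

$$|F'(\bar w)-F(\bar w)|\lesssim E+E^2/\eta^2\lesssim\eta^2 .$$

Choose $\eta^2=2\epsilon/(k\kappa)^c$, with $c$ large enough that this is at most $\epsilon/2$. Then any two matrices consistent before call $j$ predict gains at $\bar w$ within $\epsilon$ of each other. This contradicts the choice of $\bar w$.

Thus the learner stops after $O(m^2\log(k\kappa/\epsilon))$ calls, each with $O(k^4)$ queries. The truth is consistent, so the output is within $\epsilon$ of $F$ on all of $\mathcal A$. ∎

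**Proof of Corollary 1.** Apply Theorem 1 at accuracy $\epsilon/2$, with query bound $N$ and tolerance $\tau\gtrsim\epsilon$. Answer each query by averaging $1+\lceil2\sigma^2\tau^{-2}\log(2N/\gamma)\rceil$ rounds. Abort if a step is undefined or the query bound is exceeded. With probability $1-\gamma$ all answers are accurate, and then a maximizer of $\hat F$ is $\epsilon$-optimal.

For regret, commit to that arm. Every gap is at most $\kappa$ by Proposition 1. Take $\gamma=1/T$ and $\epsilon=\max\{(\sigma^2m^2/T)^{1/3},1/T\}$. If this exceeds $\frac12$, the trivial bound $\kappa T$ suffices. ∎

### B.4 The unrestricted pool

We use Proposition 5.1 of Lattimore et al. (2020). Suppose $K$ arms have gaps at most one and 1-subgaussian noise, and their means are within $\alpha$ of a linear function of known features in $\mathbb R^D$. Then phased elimination has expected regret $O(\sqrt{DT\log(KT)}+\alpha T\sqrt D\log T)$.

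**Proof of Theorem 3.** Put $n=|V|$, $\alpha=\sqrt{n/T}$ and $\zeta=\max_iz_i-\min_iz_i=\max_e|g_e|$. Every gap is at most $k\beta\zeta^2$. If $\zeta^2\le\alpha$, any policy meets the bound, so assume $\zeta^2>\alpha$. We average enough rounds per query that all answers are accurate with probability $1-1/T$.

*Finding the scale.* For $\eta=1,\frac12,\frac14,\dots$, estimate every $|g_e|$ by screening the single unit weight link $e$. By (4), the error is $\lesssim\eta$. Let $\hat\zeta$ be the largest estimate. Stop once $\hat\zeta\ge\Lambda'\eta$ and $\eta^4\le\alpha\hat\zeta^2$, where $\Lambda'$ is a large fixed power of $k\kappa$. All errors are then below $\zeta/100$. Since the preceding value of $\eta$ failed the test,

$$\alpha\zeta^2=\min\{\zeta^4,\alpha\zeta^2\}\lesssim\eta^4\lesssim\alpha\zeta^2 .$$

*Fixing the signs.* Let $\{u,v\}$ be the pair with the largest estimate. Replacing $s$ by $-s$ changes no index, so assume $z_u-z_v\ge0.9\zeta$. Form a tree from the edge $uv$ by joining each other agent $i$ to whichever of $u,v$ has the larger estimated difference from $i$. The true difference is at least $0.4\zeta$ in absolute value. Its sign is known, since $z_v-0.1\zeta\le z_i\le z_u+0.1\zeta$. So we can orient the tree links to have $g_e\ge0.4\zeta$.

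Run the local learner on each pair of tree links at unit weights. There $\psi_e\gtrsim\phi_e\gtrsim\zeta$. By (2), up to the signs $\xi$,

$$|\hat g_e-g_e|\lesssim\eta^2/\zeta,\qquad|\hat R_{ef}-R_{ef}|\lesssim\eta^2/\zeta^2 .\tag{10}$$

For large $\Lambda'$, the signs are revealed by $g_e\ge0.4\zeta$. Every incidence vector is a signed sum of at most three tree incidence vectors, so (10) extends to all links. The exploration so far costs regret

$$\lesssim n^2(1+\sigma^2)\,\zeta^2\eta^{-4}\log(2T)\lesssim(1+\sigma^2)\,n^{3/2}\sqrt T\log(2T).$$

*Linearizing.* The index is nonincreasing in $w$, so some optimal arm has $k$ entries equal to $\beta$. There are at most $m^k$ such arms. For each, (10) gives an estimated model whose flow $\hat x$ at $d=0$ has norm $\lesssim\zeta$. Lemma 1(iv), with $\hat F(0)=-\hat{\mathbf x}^\top\hat Y\hat{\mathbf x}$, gives

$$|F(w)+\hat{\mathbf x}^\top Y\hat{\mathbf x}|\lesssim\eta^4/\zeta^2\lesssim\alpha .$$

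The quantity $\mu(0)+\hat{\mathbf x}^\top Y\hat{\mathbf x}$ is a known affine function of $(\mu(0),z,M)$. So we have a misspecified linear bandit with $D=O(n^2)$. Rescale by $\kappa+\sigma$ and run phased elimination. Its regret is $\lesssim(1+\sigma)n\sqrt{T\log(nT)}+n^{3/2}\sqrt T\log T$. ∎

### B.5 Lower bounds

**Proof of Theorem 2(i).** Link $e$ joins its own two agents $e^+$ and $e^-$. Ordinarily they have opinions $\pm\frac12$ and a tie of weight $\frac12$. Put $\rho=8\epsilon\le\frac12$. For one hidden pair $\{e,f\}$, use instead

- opinions $\pm1/(2(1-\rho))$,
- ties $e^+e^-$ and $f^+f^-$ of weight $(1-\rho)/(2(1+\rho))$,
- ties $e^+f^-$ and $e^-f^+$ of weight $2\rho/(1-\rho^2)$.

Consider vectors with opposite values at the two ends of each link. On these, $I+L$ acts as multiplication by $2$ for an ordinary link, and as $\frac2{1-\rho^2}\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$ for the hidden pair. Hence every entry of $g$ is $\frac12$, and $R=I$ except that $R_{ef}=R_{fe}=-\rho$.

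The value $\mu(0)$ does not depend on the hidden pair. Let $\mu^0$ be this value minus the gain computed with $R=I$. An arm whose support is not $\{e,f\}$ has mean $\mu^0$ and gain at most $\frac14$. The unit weight arm on $\{e,f\}$ has gain $1/(2(2-\rho))>\frac14+\epsilon$. On any arm, the derivative of the gain in $\rho$ is at most $\|x\|_2^2\le\frac12$ in absolute value, so $|\mu-\mu^0|\le4\epsilon$. Lemma 2 applies with $N=\binom m2$ whenever $T\le\sigma^2N/(64\epsilon^2)$. ∎

**Proof of Theorem 2(ii).** Constants $c,C>0$ in this proof depend only on $\ell$. Let $\lambda>0$ be small.

*The pool.* For each $J\subseteq[\ell]$, build a separate copy of the following gadget. It has hubs $o_0,\dots,o_\ell,o'$. The opinion is $1$ at $o_0$ and $o'$, and $0$ at every other agent.

- For $i\in[\ell]$ and $j\in[q]$, there is a unit tie $p_{ij}p'_{ij}$, with candidate links $o_{i-1}p_{ij}$ and $p'_{ij}o_i$.
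- For $j\in[q]$, there are terminals $p_j$ and $p'_j$, with candidate links $o_\ell p_j$ and $o'p'_j$. Each terminal is tied to a private leaf with weight $\lambda$.

For $y\in[q]^{\ell+2}$, the arm $w^y$ puts unit weight, in every copy, on both links of option $y_i$ at each stage $i$, and on the links to $p_{y_{\ell+1}}$ and $p'_{y_{\ell+2}}$. The pool is the closure of these arms under weakening. Assign to each arm $w$ a label $y$ with $w\le w^y$, and put $u=\|w^y-w\|_1\le k$.

Call this network the reference, with index $\mu^0$. All $w^y$ have the same reference index. Under $w^y$, each agent with opinion $1$ is the end of a path of bounded length along which $z$ strictly decreases. So every chosen link has $(b_e^\top z)^2\ge c$, uniformly in $\lambda\in[0,1]$. Inserting this $z$ into the formula $\mu(w)=\max_z\{2s^\top z-z^\top(I+L+B\,\mathrm{diag}(w)B^\top)z\}$ gives

$$\mu^0(w)\ge\mu^0(w^y)+cu.\tag{11}$$

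*The alternatives.* For $\theta\in[q]^{\ell+2}$, modify copy $J$ as follows. Negate the tie $p_{i\theta_i}p'_{i\theta_i}$ for every $i\in J$. Detach $p=p_{\theta_{\ell+1}}$ and $p'=p'_{\theta_{\ell+2}}$ from their leaves, and tie them to each other with weight $-(-1)^{|J|}\lambda$.

Say that $y$ *hits* $\theta$ if their last two coordinates agree. If $y$ does not hit $\theta$, each nonzero opinion lies alone on a path with the reference tie magnitudes. Signs then have no effect on the index, so $\mu^\theta(w)=\mu^0(w)$.

If $y$ hits $\theta$, expand both indices at $\lambda=0$, where they agree. Copy $J$ contributes the derivative $-(z_p^2+z_{p'}^2)$ to $\mu^0$, and $-(z_p+(-1)^{|J|}z_{p'})^2$ to $\mu^\theta$. Let $\chi_i=1$ if $y_i=\theta_i$ and $\chi_i=-1$ otherwise. In the alternative, $z_p$ equals its reference value times $\prod_{i\in J}(-\chi_i)$. Therefore

$$\mu^\theta(w)-\mu^0(w)=-2\lambda\sum_J\tau_J(w)\prod_{i\in J}\chi_i+O_\ell(\lambda^2),$$

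where $\tau_J(w)$ is the reference value of $z_pz_{p'}$ at $\lambda=0$. It is $C$-Lipschitz in $w$, and at $w^y$ it equals a constant $\tau>0$ independent of $J$ and $y$. Since $\sum_J\prod_{i\in J}\chi_i=\prod_i(1+\chi_i)$, in all cases

$$\big|\mu^\theta(w)-\mu^0(w)+2^{\ell+1}\tau\lambda\,\mathbf 1[y=\theta]\big|\le C\lambda(u+\lambda)\,\mathbf 1[y\text{ hits }\theta].\tag{12}$$

For small $\lambda$, (11) and (12) show that every round with $y\ne\theta$ costs regret at least $c\lambda$ under $\theta$.

*The tradeoff.* Set $\lambda=c_0(\sigma^2q^2/T)^{1/3}$, which lies in $[c_0q^{-\ell},c_0]$. If $\mathbb E_0\sum_tu_t>\lambda T$, then (11) gives regret at least $c\lambda T$ on the reference. Otherwise, (12) and $u^2\le ku$ bound the average in Lemma 2 by

$$C\lambda^2\big(q^{-2}(\lambda T+\lambda^2T)+q^{-\ell-2}T\big)\le C\sigma^2(c_0^3+c_0^4+c_0^2).$$

For small $c_0$, Lemma 2 applies with $\mathcal A_\theta$ the set of arms labelled $\theta$. Some alternative then has expected regret at least $c\lambda T/2$. In both cases the regret is at least $c_\ell(\sigma mT)^{2/3}$. ∎

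**Proof of Theorem 4.** There are hubs $o_1,\dots,o_k$, terminals $p_{ij}$ for $j\in[q]$, and candidate links $o_ip_{ij}$. The opinion is $a\in(0,1]$ at $o_1$ and zero elsewhere. For $y\in[q]^k$, the arm $w^y$ puts unit weight on the links $o_ip_{iy_i}$. Let $\mathcal P$ be the set of these arms.

The network indexed by $\theta\in[q]^k$ has the following unit ties.

- For $i<k$, the terminal $p_{i\theta_i}$ is tied to $o_{i+1}$.
- Each $p_{ij}$ with $j\ne\theta_i$ has a pendant path of $2(k-i)$ further agents.
- The terminal $p_{k\theta_k}$ has one pendant leaf.

Under $w^y$, the component of $o_1$ is a path with $o_1$ at one end. It has $2k$ agents if $y\ne\theta$, wherever the first mistake occurs, and $2k+1$ agents if $y=\theta$.

On a path of $N$ agents the index is $a^2/c_N$, where $c_1=1$ and $c_{N+1}=1+c_N/(1+c_N)$. In terms of Fibonacci numbers, $c_N=f_{2N}/f_{2N-1}$. So all wrong arms tie, and $w^\theta$ is better by

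$$b=\frac{a^2}{f_{4k}f_{4k+2}}\ge a^2\,47^{-k}.$$

By choosing $a$ we can realize any $0<b\le47^{-k}$.

For (i), apply Lemma 2 with $\mu^0$ constant and $\mathcal A_\theta=\{w^\theta\}$. Its hypothesis reads $b^2T/K\le\sigma^2/4$. Taking $b=2\epsilon$ gives the first claim. Taking $b=\frac\sigma2\sqrt{K/T}$ gives expected regret at least $bT/2$, which is the second.

For (ii), take $b=2\epsilon$. An arm whose support differs from that of $w^\theta$ lies below some $w^y$ with $y\ne\theta$, so it is not $\epsilon$-optimal. Such an arm also leaves $p_{k\theta_k}$ disconnected from $o_1$. Its index therefore equals its index in the network with the last leaf detached, and that network depends only on $\theta_1,\dots,\theta_{k-1}$.

A fixed design of at most $K/4$ queries contains the support of $w^\theta$ with probability at most $\frac14$. Outside this event, its output equals its output on the network with the leaf detached. That output is independent of $\theta_k$, so it has the right support with probability at most $1/q$. The success probability is at most $\frac14+\frac1q\le\frac12$. ∎

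## C LIMITATIONS

The exponents hidden in $\lesssim$ are absolute but large, and we have not optimized them. The learners solve nonconvex subproblems, so the results establish what the feedback makes possible and do not supply a practical method. We report no experiments.

The upper bounds use symmetric influence, a fixed instance and adjustable link weights. We do not know whether Theorem 1 holds when links can only be switched fully on or off.

Theorem 2(ii) uses antagonistic ties. With nonnegative ties, the sample complexity is settled in $m$ and $\epsilon$, but the optimal regret exponent on general pools closed under weakening is only located between $1/2$ and $2/3$.
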